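# An elementary proof of finite-sample complexity for Fisher divergence sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of a posterior to its hyperparameters can be measured through the Fisher divergence and estimated from one run of a Markov chain. Odnoblyudova, Dellaporta and Briol showed that the error after $m$ samples is of order $m^{-1/2}$, under drift and minorisation conditions on the sampler. Their proof imports moment inequalities which rest on a geometric convergence theorem and a coupling construction. We give a short proof that starts from the drift and minorisation inequalities themselves. Its main step is a maximum principle applied to a finite telescoping sum. It needs no convergence theorem, coupling, regeneration or solution of Poisson's equation. We recover both theorems of that paper under their original hypotheses, with explicit constants.

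## 1 INTRODUCTION

A posterior distribution depends on hyperparameters which the modeller can seldom fix with confidence. Global sensitivity analysis asks how far the posterior can move as these range over a plausible set. Odnoblyudova et al. (2026a) measure this movement with the Fisher divergence (FD; Hyvärinen, 2005), which can be estimated for all candidates at once from $m$ Markov chain Monte Carlo (MCMC) samples. Their main guarantee, Theorem 2, bounds the error in the estimated sensitivity by $C/\sqrt{m\delta}$ with probability $1-\delta$. Their Theorem 1 is the counterpart for a single candidate.

The difficulty in both results is to bound the mean squared error of an MCMC average. The integrand is unbounded, the chain is neither stationary nor reversible, and the minorisation may hold only after several steps. Existing arguments fall into three groups, based on (i) *convergence to equilibrium*, (ii) *regeneration*, or (iii) *Poisson's equation*. Each first establishes a result about the infinite future of the chain, and then returns to the finite average.

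This paper removes that intermediate stage. Expanding the squared error produces finite sums $h_n=\bar f+P\bar f+\dots+P^{n-1}\bar f$, where $P$ is the transition kernel and $\bar f$ the centred integrand. If the minorisation holds after $k$ steps, then $h_n-P^kh_n$ telescopes to $2k$ terms, however large $n$ is. A maximum principle bounds a function, up to an additive constant, in terms of this difference. These two observations bound $h_n$ uniformly in $n$, and the theorems follow. The only fact about Markov chains that we use without proof is the Markov property.

## 2 BACKGROUND

**Notation.** For a measure $\nu$ and a kernel $P$ on $\Theta\subseteq\mathbb R^{d_\Theta}$, we write $\nu f=\int f\,d\nu$ and $Pf(\theta)=\int f(\theta')P(\theta,d\theta')$. All functions are measurable, and inequalities between them hold pointwise. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The score of a density $p$ is $s_p=\nabla\log p$. The data are fixed and omitted from the notation.

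### 2.1 Global Sensitivity with the Fisher Divergence

Consider a reference posterior with density $\tilde\pi_{\rm ref}\propto e^{-L_{\rm ref}}\pi_{\rm ref}$, and write $\mu$ for this distribution. The candidate posteriors have densities $\tilde\pi^\lambda\propto e^{-L(\cdot;\lambda)}\pi(\cdot|\lambda)$, where $\lambda$ ranges over a non-empty set $\Gamma\subseteq\mathbb R^{d_\Lambda}$. Our three assumptions are those of Odnoblyudova et al. (2026a), with the same numbering.

**Assumption 1.** The reference and candidate posteriors share an open connected support. Their priors and losses are continuously differentiable, and the prior scores and loss gradients belong to $L^2(\mu)$.

We need this only for the following quantities to be defined. Put $f_\lambda=\|s_{\tilde\pi_{\rm ref}}-s_{\tilde\pi^\lambda}\|^2$. The FD between the reference and a candidate, and its estimate from samples $\theta_1,\dots,\theta_m$, are

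$$
\rho(\lambda)=\mu f_\lambda,\qquad \hat\rho_m(\lambda)=\frac1m\sum_{i=1}^m f_\lambda(\theta_i).
$$

The global sensitivity and its estimate are

$$
S^{\rm FD}(\Gamma)=\sup_\Gamma\rho-\inf_\Gamma\rho,\qquad 
\widehat S^{\rm FD}_m(\Gamma)=\sup_\Gamma\hat\rho_m-\inf_\Gamma\hat\rho_m .
$$

### 2.2 Error Bounds for Markov Chain Averages

Odnoblyudova et al. (2026a) specify their sampler through conditions A1 and A2 of Durmus et al. (2024), which we write out in full.

**Assumption 2.** The samples come from a Markov chain with kernel $P$, invariant distribution $\mu$ and initial distribution $\xi$. There is a function $V:\Theta\to[e,\infty)$ with $\xi V<\infty$ for which the following hold.

- *Drift.* $PV\le aV+b$ for some $a\in(0,1)$ and $b\ge0$.
- *Minorisation.* There are an integer $k\ge1$, a number $\varepsilon\in(0,1)$, a probability measure $\nu$ and a level $D\ge 0$ with $a+2b/(1+D)<1$, such that $P^k(\theta,\cdot)\ge\varepsilon\nu$ for every $\theta\in B:=\{V\le D\}$.

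Under conditions of this kind, averages of functions dominated by $\sqrt V$ are known to have mean squared error $O(1/m)$. We know of three routes to this fact.

- The first proves geometric convergence and then sums covariances. Odnoblyudova et al. (2026a) follow it through Lemma 23 and Theorem 2 of Durmus et al. (2024), which treat the stationary chain and then change the initial distribution by coupling. Łatuszyński and Niemiro (2011) expand the square directly, as we will, but rely on the convergence theorem of Baxendale (2005). The summation is short, and the work lies in the convergence theorem. Even with the elementary proof of Hairer and Mattingly (2011), one must show that $P^k$ contracts a seminorm defined on pairs of states, compare this seminorm with a weighted norm, iterate, and transfer the result to $P$ and $\sqrt V$.

- The second cuts the trajectory into independent blocks. For $k=1$, Łatuszyński et al. (2013) obtain a bound with an asymptotically exact leading term, using the split chain, Wald's identities and Lorden's inequality.

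- The third inverts $I-P$ (Glynn and Meyn, 1996; Mathé, 2004), and is the closest to ours. Nummelin (1991) and Hervé and Ledoux (2025) solve Poisson's equation $h-Ph=f-\mu f$ using the *residual kernel*, which is what remains after the minorising measure is subtracted. Glynn et al. (2025) obtain explicit bounds for general $k$ through randomised stopping times and a renewal argument.

We borrow the residual kernel from the third route; drift inequalities for it appear in Hervé and Ledoux (2023). Our weight, a Lyapunov function plus a constant tuned to the minorisation, has precedents in Hairer and Mattingly (2011) and Glynn et al. (2025). Proposition 1 below is an a priori form of the known bounds for Poisson's equation. The simplification comes from proving it by comparison at a supremum and applying it to finite sums, so that no solution has to be constructed and $k>1$ requires no extra work.

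## 3 METHODOLOGY

We state the maximum principle first, then the error bound it implies, and finally the two theorems.

### 3.1 A Maximum Principle

Under Assumption 2, define

$$
\gamma=\sqrt{a+b/D},\qquad w=\sqrt{V/D},\qquad W=w+\mathbf 1_B,\qquad U=w+1/\varepsilon .
$$

We check in Lemma 1 that $D>0$ and $\gamma<1$. Since $w>1$ outside $B$, we have $W\ge\max(w,1)$.

**Proposition 1 (Maximum principle).** *Let Assumption 2 hold, and let $h:\Theta\to\mathbb R^q$ satisfy $\sup\|h\|/U<\infty$. For any $c\ge0$,*

$$
\|h-P^kh\|\le cW\quad\Longrightarrow\quad\|h-\nu h\|\le\frac{c}{1-\gamma}\,U .
$$

Section A.1 contains the proof. The supremum in the hypothesis must be finite, but its value does not enter the conclusion. This allows us to turn a trivial bound growing with $n$ into one that is uniform in $n$.

### 3.2 Estimation of the Divergence

The sampler enters our bounds through the single constant

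$$
\kappa=\frac{48\,k\,\max(\xi V,D)}{\varepsilon(1-\gamma)} .
$$

**Proposition 2 (Mean squared error).** *Let Assumption 2 hold, and let $f:\Theta\to\mathbb R^q$ satisfy $\|f\|\le K\sqrt V$ for some $K>0$. For every $m\ge1$,*

$$
\mathbb E\Big\|\frac1m\sum_{i=1}^m f(\theta_i)-\mu f\Big\|^2\le\frac{K^2\kappa}{m}.
$$

This is proved in Section A.2. Taking $f=f_\lambda$ and applying Markov's inequality to the squared error gives the first theorem of Odnoblyudova et al. (2026a).

**Theorem 1 (Error for a single candidate).** *Let Assumptions 1 and 2 hold, and let $\lambda\in\Gamma$ satisfy $f_\lambda\le K_\lambda\sqrt V$ for some $K_\lambda\in(0,\infty)$. For all $m\ge1$ and $\tau>0$,*

$$
\mathbb P\big(|\hat\rho_m(\lambda)-\rho(\lambda)|\ge\tau\big)\le\frac{K_\lambda^2\kappa}{m\tau^2}.
$$

### 3.3 Estimation of the Global Sensitivity

The main theorem concerns families whose scores are affine in the hyperparameter.

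**Assumption 3.** With $\lambda=(\lambda_L,\lambda_\pi)$, the candidate losses are $L(\theta;\lambda)=\lambda_L^\top l(\theta)$ and the candidate priors are $\pi(\theta|\lambda)\propto g(\theta)\exp(\lambda_\pi^\top T(\theta))$.

**Theorem 2 (Error for the global sensitivity).** *Let Assumptions 1–3 hold and let $\Gamma$ be compact, with $r=\sup_{\lambda\in\Gamma}\|\lambda\|$. Suppose that, for some $K\in(0,\infty)$,*

$$
\max\big\{\|\nabla l\|,\ \|\nabla T\|,\ \|s_{\tilde\pi_{\rm ref}}\|,\ \|s_g\|\big\}\le KV^{1/4}.
$$

*Put $C_{\Gamma,\xi}=12K^2(1+r^2)\sqrt\kappa$. For all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\big|\widehat S^{\rm FD}_m(\Gamma)-S^{\rm FD}(\Gamma)\big|\le\frac{C_{\Gamma,\xi}}{\sqrt{m\delta}} .
$$

Section A.3 deduces this from Proposition 2. The deduction uses the quadratic structure observed by Odnoblyudova et al. (2026a), with all coefficients collected in one Gram matrix.

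## 4 STRENGTH AND SCOPE

We now record two features of the argument. Neither is needed for the theorems.

**Dependence on the minorisation.** The factor $k/\varepsilon$ in Proposition 2 has the correct order. Given $k$ and $\varepsilon\le1/2$, define $p\in(0,1)$ by $(1-p)^k=1-\varepsilon$. Consider the chain which draws afresh from $\mu$ with probability $p$ and otherwise stays where it is. Assumption 2 holds with $V\equiv e$, $a=1/2$, $b=e/2$, $D=4e$ and $\xi=\nu=\mu$, so $\kappa$ is an absolute constant times $k/\varepsilon$.

For a centred function with values $\pm1$, the covariance at lag $j$ is $(1-p)^j$. Hence $m$ times the mean squared error tends to $(2-p)/p$. This is at least $k/(2\varepsilon)$, because $kp\le-\log(1-\varepsilon)\le2\varepsilon$.

**Periodic samplers.** Apart from the minorisation, the proofs use only two properties of the Markov kernel $Q=P^k$, namely $Qw\le\gamma W$ and $\|h_n-Qh_n\|\le2kW$. Both hold for each of $P,\dots,P^k$, and hence for their average. Theorems 1 and 2 therefore remain true, with the same constants, if the minorisation is imposed on $Q=(P+\dots+P^k)/k$ instead.

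This covers chains which do not converge to equilibrium. For example, split $\Theta$ into two sets of mass $1/2$, and at each step sample from $\mu$ conditioned on the set not currently occupied. This chain has period two, yet $(P+P^2)(\theta,\cdot)/2=\mu$ for every $\theta$.

## 5 CONCLUSION

The finite-sample guarantees for FD sensitivity follow from a maximum principle, a telescoping identity and the expansion of a square. The resulting constants are explicit, although they are conservative and may depend on the dimension through the drift, minorisation and growth parameters.

We have only considered geometric drift. Odnoblyudova et al. (2026b) obtain a related guarantee for sieve approximations of nonparametric neighbourhoods under polynomial ergodicity. It would be useful to know whether an equally direct argument is available from a polynomial drift condition.

# Supplementary Materials

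## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

We begin with the standard moment bounds that follow from the drift inequality.

**Lemma 1.** *Under Assumption 2, we have $D>0$, $\gamma<1$ and, for all $i,j\ge1$,*

$$
\mathbb EV(\theta_i)\le\max(\xi V,D),\qquad \mu V<D,\qquad P^jw\le\gamma W .
$$

*Proof.* Put $v=b/(1-a)$. Iterating the drift inequality gives

$$
P^jV\le a^jV+(1-a^j)v,\qquad j\ge0. \tag{1}
$$

Letting $j\to\infty$ shows that $v\ge e$. The condition on $D$ reads $2v<1+D$, so $D>v$ and hence $\gamma<1$.

Integrating (1) against $\xi$ gives the first bound. For the second, invariance and (1) give, for every $N>0$,

$$
\mu\min(V,N)=\mu P^j\min(V,N)\le\mu\min(a^jV+v,N).
$$

Let $j\to\infty$ and then $N\to\infty$ to obtain $\mu V\le v<D$.

Finally, induction on $P^{j}V\le aP^{j-1}V+b$ gives $P^jV\le\gamma^2\max(V,D)$ for $j\ge1$. By Jensen's inequality, $P^jw\le\gamma\max(w,1)\le\gamma W$. ∎

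*Proof of Proposition 1.* The set $B$ is non-empty because $\mu V<D$. For $\theta\in B$ we have $\varepsilon\,\nu w\le P^kw(\theta)<\infty$, so $\nu h$ is defined.

By the minorisation, the residual kernel $R(\theta,\cdot)=P^k(\theta,\cdot)-\varepsilon\mathbf 1_B(\theta)\nu$ is non-negative, with total mass $1-\varepsilon\mathbf 1_B(\theta)$. Since $Rw\le P^kw\le\gamma W$,

$$
RU\le\gamma W+1/\varepsilon-\mathbf 1_B=U-(1-\gamma)W. \tag{2}
$$

Put $u=h-\nu h$ and $M=\sup\|u\|/U<\infty$. As $\nu u=0$, we have $Ru=P^ku$, and so $u=(h-P^kh)+Ru$. By (2),

$$
\|u\|\le cW+M\,RU\le MU-\big((1-\gamma)M-c\big)W .
$$

Now $W/U\ge\varepsilon/2$, because $W\ge\max(w,1)$. If $(1-\gamma)M>c$, dividing by $U$ and taking the supremum would give $M<M$. Therefore $M\le c/(1-\gamma)$. ∎

### A.2 Proof of Proposition 2

*Proof.* Divide $f$ by $K\sqrt D$, so that $\|f\|\le w$. Put $\bar f=f-\mu f$ and $h_n=\sum_{j=0}^{n-1}P^j\bar f$.

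Lemma 1 gives $\mu w\le1$, $\|\bar f\|\le w+1$, and $\|P^jf\|\le W$ for all $j\ge0$. In particular, $\|h_n\|\le n(W+1)\le 2nU$. Telescoping yields

$$
\|h_n-P^kh_n\|=\Big\|\sum_{j=0}^{k-1}\big(P^jf-P^{n+j}f\big)\Big\|\le2kW .
$$

By Proposition 1, the function $u=h_n-\nu h_n$ satisfies $\|u\|\le2kU/(1-\gamma)$. Invariance gives $\mu h_n=0$, so $h_n=u-\mu u$. Hence, for every $n$,

$$
\|h_n\|\le\frac{2k}{1-\gamma}\Big(w+1+\frac2\varepsilon\Big)\le\frac{6k}{\varepsilon(1-\gamma)}\,(w+1). \tag{3}
$$

Lemma 1 also gives $\mathbb E(w(\theta_i)+1)^2\le4\max(\xi V/D,1)$, so all the expectations below are finite. We expand the square, counting the diagonal twice, and then use the Markov property and (3):

$$
\begin{aligned}
\mathbb E\Big\|\sum_{i=1}^m\bar f(\theta_i)\Big\|^2
&\le2\sum_{i=1}^m\mathbb E\Big\langle\bar f(\theta_i),\sum_{j=i}^m\bar f(\theta_j)\Big\rangle
=2\sum_{i=1}^m\mathbb E\big\langle\bar f(\theta_i),h_{m-i+1}(\theta_i)\big\rangle\\
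&\le\frac{12k}{\varepsilon(1-\gamma)}\sum_{i=1}^m\mathbb E\big(w(\theta_i)+1\big)^2
\le\frac{m\kappa}{D}.
\end{aligned}
$$

Multiplying by $K^2D/m^2$ gives the result. ∎

### A.3 Proof of Theorem 2

*Proof.* Let $\nabla l$ and $\nabla T$ have the gradients of the components of $l$ and $T$ as their columns, and set

$$
G=\big[-\nabla l,\ \ \nabla T,\ \ s_g-s_{\tilde\pi_{\rm ref}}\big],\qquad F=G^\top G,\qquad z_\lambda=\begin{pmatrix}\lambda\\1\end{pmatrix}.
$$

Assumption 3 gives $s_{\tilde\pi^\lambda}-s_{\tilde\pi_{\rm ref}}=Gz_\lambda$, so $f_\lambda=z_\lambda^\top Fz_\lambda$. The growth condition gives

$$
\|F\|\le\|G\|^2\le(1+1+4)K^2\sqrt V=6K^2\sqrt V .
$$

Write $\Delta=\frac1m\sum_{i=1}^mF(\theta_i)-\mu F$, so that $\hat\rho_m(\lambda)-\rho(\lambda)=z_\lambda^\top\Delta z_\lambda$. Perturbing a function moves its supremum and its infimum by at most the uniform size of the perturbation. Hence

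$$
\big|\widehat S^{\rm FD}_m(\Gamma)-S^{\rm FD}(\Gamma)\big|\le2\sup_{\lambda\in\Gamma}|z_\lambda^\top\Delta z_\lambda|\le2(1+r^2)\|\Delta\| .
$$

Proposition 2, applied to $F$ viewed as a vector, gives $\mathbb E\|\Delta\|^2\le36K^4\kappa/m$. Therefore

$$
\mathbb E\big|\widehat S^{\rm FD}_m(\Gamma)-S^{\rm FD}(\Gamma)\big|^2\le\frac{C_{\Gamma,\xi}^2}{m}.
$$

By Markov's inequality, the error exceeds $C_{\Gamma,\xi}/\sqrt{m\delta}$ with probability at most $\delta$. ∎
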